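# Policy Gradients Stabilize Noisy, Differentially Stabilizable Systems Far from Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods are known to stabilize an unknown nonlinear system close to its equilibrium, provided that the simulator can damp the dynamics. We prove a guarantee that needs neither closeness nor damping. We consider smooth, fully observed systems whose process noise is bounded and has a smooth density, and we assume that causal feedback can stabilize the linearization along every trajectory. Training episodes start from rescaled states and end on failure.

We show that one fixed direction decreases the training objective, at an inverse polynomial rate, at every policy that fails to stabilize. No distribution mismatch coefficient appears. Consequently, polynomially many on-policy classification problems yield a controller that matches the overshoot and decay rate of the linearizations, down to the noise floor, with high probability over any prescribed horizon. If the dynamics lie in a known class of such systems, the number of episodes is polynomial in its log covering number. For matched kernel nonlinearities, the running time is polynomial as well. Without the rescaled starts, or without the assumption on linearizations, exponentially many samples can be necessary.

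## 1 Introduction

Direct policy search is used on systems that are too nonlinear to be replaced by their Jacobian at the equilibrium. Its stabilization theory, however, rests on this replacement.

Perdomo, Umenberger and Simchowitz [2021] showed that policy gradients can find a stabilizing controller from scratch by slowly raising the discount factor. For nonlinear systems, their proof shrinks the initial states until the dynamics are almost linear, and it uses rollouts of an artificially damped system. They asked whether damping is needed, and when model-free search adapts to the nonlinearity rather than reproducing a linear design.

The general theory of policy gradients does not answer these questions. It shows that a nearly stationary policy is good if training already covers the states that a good policy visits [Kakade and Langford, 2002, Agarwal et al., 2021]. For an unknown nonlinear system, the coefficient measuring this coverage can be exponential in the dimension, or infinite.

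This paper replaces coverage by a property of the dynamics: small deviations from a trajectory can be corrected by feedback.

### 1.1 Contributions

We train on the undamped system with a fixed discount factor. An episode fails when it leaves a shrinking funnel around the equilibrium, and the only cost is the failure bit. Initial states are multiplied by a random scalar, so that some episodes begin near the equilibrium.

Both results below assume smooth dynamics, bounded noise with a smooth density, and that the linearization along every trajectory is causally stabilizable with overshoot $m$ and rate $\alpha$.

**Theorem 1 (informal).** *Every approximately stationary policy is stabilizing. A single direction, which depends on the system but not on the policy, descends at an inverse polynomial rate from every policy with non-negligible failure probability.*

The policy may be nonlinear, discontinuous, randomized or unstable. Since the direction is fixed, a function class needs to contain only one function to keep the optimization moving.

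**Theorem 2 (informal).** *From any initial policy, polynomially many gradient steps give a controller that satisfies*
$$\|x_t\|\le me^{-\alpha t}\|x_0\|+\text{noise floor}$$
*with high probability over a prescribed horizon. Each step is an on-policy classification problem. Polynomially many episodes suffice if the dynamics lie in a known class of such systems with polynomial log covering number. Polynomial time suffices for matched kernel nonlinearities.*

The distance of the initial states from the equilibrium and the size of the nonlinearity enter only polynomially. Neither has to be small. Proposition 3.1 shows that the rescaled starts, the assumption on linearizations and the dependence on the class cannot simply be dropped.

### 1.2 Related work

**Model-free stabilization.** Fazel et al. [2018] proved gradient domination for LQR, and Perdomo et al. [2021] removed the need for a stabilizing initialization. Later work improves the sample complexity [Zhao et al., 2024, Toso et al., 2025] and treats output feedback [Zhang et al., 2026] and domain randomization [Fujinami et al., 2026], all for linear systems. The nonlinear guarantees of Qu et al. [2020] and Han et al. [2023] require a small nonlinear term.

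**Model-based approaches.** Manchester and Slotine [2017] stabilize a known system by integrating a differential feedback along a path of states. Our descent direction is an infinitesimal form of their construction. The closest landscape result is that of Westenbroek et al. [2021]. They show that stationary points of trajectory optimization are stabilizing when the linearizations are stabilizable and further matching and cost conditions hold, and they give counterexamples without those conditions. We optimize over policies and a family of starts, and need no matching condition. Pfrommer et al. [2023] and Dong et al. [2021] obtain polynomial sample complexity for stationary points or local optima. The global guarantee of Kakade et al. [2020] depends on an information gain, which can be exponential in the dimension.

**Restarts and curricula.** Our update follows conservative policy iteration and its boosting interpretation [Kakade and Langford, 2002, Scherrer and Geist, 2014]. Starting near the goal is the reverse curriculum of Florensa et al. [2017], and Peng et al. [2018] combine chosen starts with early termination. Existing analyses of curricula and resets depend on the number of states [Li et al., 2023] or on coverability [Mhammedi et al., 2024]. We also borrow the funnel from Ilchmann et al. [2002], and the device of placing a safety budget in the state from Sootla et al. [2022].

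### 1.3 Background on stability of dynamical systems

We study
$$x_{t+1}=G(x_t,u_t)+w_{t+1},\qquad G(0,0)=0,$$
with $x_t\in\mathbb R^{d_x}$ and $u_t\in\mathbb R^{d_u}$, and we write $z_t=(x_t,u_t)$. The initial state has an arbitrary law $\mu$ on the ball of radius $R$. All maps are Borel.

Fix a horizon $H\ge2$, tolerances $\varepsilon,\delta\in(0,1)$, and constants $m\ge1$ and $\alpha,\bar w>0$. Set
$$\theta=e^{-\alpha},\qquad \bar\rho=mR+\frac{m\bar w}{1-\theta}+\varepsilon,\qquad D=\bar\rho+4\varepsilon .$$

**Assumption 1 (Smoothness).** On the ball $\|z\|\le D$, the map $G$ is $C^2$, with first and second derivatives bounded by $L\ge1$. The $w_t$ are i.i.d. with $\|w_t\|\le\bar w$. They have a $C^2$ density $p$ on $\mathbb R^{d_x}$ such that $\int|\partial_b^ip|\le\sigma^{-i}$ for $i=1,2$ and all unit vectors $b$, where $0<\sigma\le\bar w$.

Call $z_0,\dots,z_t$ *admissible* if $\|z_i\|\le D$ and $\|x_{i+1}-G(z_i)\|\le\bar w$ throughout.

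**Assumption 2 (Differential stabilizability).** There are gains $K_t=K_t(z_0,\dots,z_t)$ such that, along every admissible sequence, all solutions of $\xi_{t+1}=\nabla G(z_t)(\xi_t,K_t\xi_t)$ satisfy
$$\|(\xi_t,K_t\xi_t)\|\le m\theta^t\|\xi_0\|.$$

The learner knows the constants, but not $G$ or the gains. Three examples show the scope of Assumption 2.

1. *Contraction metrics.* Suppose that $I\preceq P(x)\preceq MI$ and $K(z)$ satisfy $I+K^\top K+A_{\rm cl}^\top P(x')A_{\rm cl}\preceq P(x)$ whenever $\|z\|\le D$ and $\|x'-G(z)\|\le\bar w$, where $A_{\rm cl}=\nabla_xG+\nabla_uG\,K$. Then $\xi_t^\top P(x_t)\xi_t$ bounds $\|(\xi_t,K_t\xi_t)\|^2$ and contracts by $1-1/M$. So $m=\sqrt M$ and $\alpha=1/(2M)$ work.
2. *Matched nonlinearities.* Let $G=Ax+B(u+f(x))$, with $A+BK$ stable and $\nabla f$ bounded. Take $K_t=K-\nabla f(x_t)$. This covers the Euler-discretized pendulum at every angle.
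3. *The local setting.* Suppose only that the Jacobian at the origin is stabilizable. Let $K,P$ solve its LQR problem with identity costs, and let $M=\|P\|$. Then $\|\xi_{t+1}\|_P\le(1-\frac1{2M}+\sqrt M LD)\|\xi_t\|_P$. So $m=\sqrt M$ and $\alpha=1/(4M)$ work whenever $D\le1/(4LM^{3/2})$.

**Definition 1.1.** A controller is *stabilizing* if, with probability at least $1-\delta$ over $x_0\sim\mu$, the noise and its own randomness,
$$\|z_t\|\le me^{-\alpha t}\|x_0\|+\frac{m\bar w}{1-e^{-\alpha}}+3\varepsilon\qquad\text{for all }t<H.\tag{1.1}$$

Apart from $3\varepsilon$, this is the bound that superposition gives when $G$ is linear and the gain is known.

Throughout, "polynomial" refers to $d_x,d_u,L,m,1/\alpha,R,\bar w,1/\sigma,H$ and $1/\varepsilon$. The letter $C$ denotes a polynomial quantity that may change between lines. It never depends on the policy or on the parameter $\eta$ below.

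## 2 The Landscape of Nonlinear Stabilization

The controller keeps a scalar *budget* $\rho_{t+1}=\theta\rho_t+v_{t+1}$. It draws the $v_t$ independently from a fixed smooth bump density rescaled to $[m\bar w,\ m\bar w+(1-\theta)\varepsilon]$. With $s=(x,\rho)$, $\omega=(w,v)$ and $\hat G(s,u)=(G(x,u),\theta\rho)$, the dynamics become
$$s_{t+1}=\hat G(s_t,u_t)+\omega_{t+1}.$$

A *policy* $\pi$ has a fixed initial memory $y_0$ and draws $(y_{t+1},u_t)\sim\pi(y_t,s_t)$. It is *memoryless* if it uses $s_t$ alone.

**Definition 2.1 (Failure objective).** Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\gamma=1-1/H$ and
$$c(s,u)=\psi\left(\frac{\sqrt{\|z\|^2+\varepsilon^2}-\varepsilon-\rho}{\varepsilon}\right).$$
At step $t$, an episode *fails* with probability $c(s_t,u_t)$. Otherwise it continues with probability $\gamma$ and stops with probability $1-\gamma$.

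The *target start* is $s_0=(x_0,m\|x_0\|+v_0)$ with $x_0\sim\mu$. Let $J(\pi)$ be the failure probability from this start.

For the *training start*, fix $0<\eta<\min\{1/2,\varepsilon,\sigma\}$ and $n=\lceil\log(2\bar\rho/\eta)/\log(1+\eta)\rceil$. Let $\zeta$ be a target start with probability $1-\gamma$, and a copy of $\omega$ otherwise. Draw $j$ uniformly from $\{0,\dots,n\}$ and set $s_0=(1+\eta)^{-j}\zeta$. Let $F(\pi)$ be the failure probability from this start.

The learner can sample $w$ by taking one step from the origin with zero input. Every training episode satisfies
$$m\|x_0\|\le\rho_0,\qquad\rho_t\le\bar\rho,\qquad\eta<\|\zeta\|\le2\bar\rho.\tag{2.1}$$

**Lemma 2.1.** *If $J(\pi)\le\delta/3$, then $\pi$ is stabilizing.*

*Proof.* From a target start, $\rho_t\le m\theta^t\|x_0\|+m\bar w/(1-\theta)+\varepsilon$. A violation of (1.1) at time $t$ thus gives $\|z_t\|>\rho_t+2\varepsilon$, and hence $c=1$. Random stopping is independent of the trajectory. So $J(\pi)$ is at least $\gamma^{H-1}\ge1/3$ times the probability of a violation. ∎

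Let $V(y,s)$ be the failure probability from memory $y$ and state $s$. Define
$$W(y,s)=\mathbb E\,V(y,s+\omega),\qquad Q(y,s,u)=c(s,u)+\gamma(1-c(s,u))\,W(y,\hat G(s,u)).$$
Then $V(y,s)=\mathbb E\,Q(y',s,u)$ for $(y',u)\sim\pi(y,s)$. The function $V$ may be discontinuous, but the noise smooths $W$ and $Q$.

**Lemma 2.2.** *For every policy and memory $y$, the first two derivatives of $W(y,\cdot)$ are bounded by $C$. So are those of $Q(y,\cdot,\cdot)$ on the half-space $\rho<\bar\rho+\varepsilon$.*

We differentiate a policy with respect to its observation as well as its output. Write $b_l$ for the standard basis vectors.

**Definition 2.2 (Edits and directions).** There are $k=2d_x+2d_u+4$ *edits* of one step of $\pi$ at state $s$:

- an *observation nudge* calls $\pi$ on $s\pm\eta b_l$;
- an *input nudge* calls $\pi$ on $s$ and adds $\pm\eta b_l$ to the input;
- *shrink* calls $\pi$ on $s/(1+\eta)$;
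- *skip* applies $u=0$ and leaves the memory unchanged.

A *direction* $h$ gives each edit $e$ a number $h_t(e)\in[0,1]$ that depends on $s_0,u_0,\dots,s_t$. For input nudges, it may also depend on the input that $\pi$ proposes. It is *memoryless* if it ignores $t$ and the earlier steps.

For $\lambda\le1/k$, the policy $\pi\oplus\lambda h$ selects at most one edit per step, each with probability $\lambda$. It applies the selected edit with probability $h_t(e)$, and otherwise follows $\pi$.

Let $\Gamma_t(e)$ be the decrease in failure probability caused by making edit $e$ at time $t$ only. If an input nudge changes $u_t$ to $\tilde u$, then
$$\Gamma_t(e)=Q(y_{t+1},s_t,u_t)-Q(y_{t+1},s_t,\tilde u).$$
For the other edits, $\Gamma_t(e)=V(y_t,s_t)-\mathbb E\,Q(y',s_t,u)$, where $(y',u)$ is produced by the edit.

Let $a_t$ indicate that the episode reaches time $t$. The *advantage* of $h$ is
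$$\mathcal A_\pi(h)=\mathbb E\sum_{t\ge0}a_t\sum_eh_t(e)\Gamma_t(e),$$
where $\pi$ is run from a training start. The next lemma identifies it as the rate of descent of $F$.

**Lemma 2.3.** $\ |F(\pi\oplus\lambda h)-F(\pi)+\lambda\mathcal A_\pi(h)|\le3(\lambda kH)^2$.

We now construct the descent direction. Suppose that $\pi$ does well from some state. From a state slightly farther out on the same ray, we can show $\pi$ the nearer trajectory and correct its inputs with the gains $K_t$. The larger budget pays for the deviation. At the end of the ray, we can wait one step at the equilibrium.

Fix a polynomial $Z\ge\max\{1,L\bar\rho\}$. Let $\xi_t$ solve the recursion in Assumption 2 with $\xi_0=x_0$, and put $\chi_t=(\xi_t,\theta^t\rho_0)$. If $\|s_0\|\le\eta/(1+\eta)$, set $h^\star=0$. Otherwise its nonzero values are as follows.

| Edit | When | $h^\star_t(e)$ |
|---|---|---|
| observation nudge $\pm\eta b_l$ | $t\ge1$ | $\frac12\mp\frac{(\chi_t)_l}{2Z}$ |
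| input nudge $\pm\eta b_l$ | $t\ge0$ | $\frac12\pm\frac{(K_t\xi_t)_l}{2Z}$ |
| shrink | $t=0$ and $\lVert s_0\rVert>\eta$ | $1/Z$ |
| skip | $t=0$ and $\lVert s_0\rVert\le\eta$ | $1/Z$ |

If $a_t=1$, then $z_0,\dots,z_{t-1}$ is admissible, so $\|\xi_t\|\le L\bar\rho$. If also $\|z_t\|\le D$, then $\|K_t\xi_t\|\le\bar\rho$. If $\|z_t\|>D$, failure is certain, and we allow any $K_t$ with $\|K_t\xi_t\|\le Z$. The entries therefore lie in $[0,1]$. On histories that cannot occur, set $h^\star=0$.

**Theorem 1 (Gradient domination).** *Under Assumptions 1 and 2, the following statements hold.*

*a) Every policy satisfies*
$$J(\pi)\le ZH(n+1)\,\mathcal A_\pi(h^\star)+C\eta\log(1/\eta).$$

*b) For memoryless $\pi$, let $\mathrm{gap}(\pi)=\mathbb E\sum_ta_t[V(s_t)-\inf_uQ(s_t,u)]$ over its own training episodes. Then*
$$J(\pi)\le C\log(1/\eta)\,\big(\mathrm{gap}(\pi)/\eta+\eta\big).$$

*c) If $\pi$ is also deterministic and $\ell$-Lipschitz, with $\ell\ge1$ and $\pi(0)=0$, then*
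$$J(\pi)\le C\log(1/\eta)\Big(\ell\,\mathbb E\sum_ta_t\|\nabla_uQ(s_t,u_t)\|+\ell^2\eta\Big).$$

Parts b) and c) do not involve edits. They concern two standard measures of stationarity: the stopping criterion of conservative policy iteration, and the deterministic policy gradient field [Silver et al., 2014]. They apply to any algorithm that makes one of these small.

The proof rests on the following lemma. For a training start $s$, let $N(s)$ be the contribution of the nudges to $\mathcal A_\pi(h^\star)$, conditional on $s_0=s$. Also let
$$S(s)=\mathbb E\,\langle\nabla_sQ(y_1,s,u_0),s\rangle,\qquad(y_1,u_0)\sim\pi(y_0,s).$$

**Lemma 2.4 (Tracking).** *If $\|s\|>\eta/(1+\eta)$, then $ZN(s)\ge\eta S(s)-C\eta^2$.*

Lemmas 2.2–2.4 are proved in Appendix A.

*Proof of Theorem 1.* Fix $\zeta$, put $s^j=(1+\eta)^{-j}\zeta$, and abbreviate $V(s)=V(y_0,s)$. Let $i$ be the first index with $\|s^i\|\le\eta$. By (2.1), we have $1\le i\le n$ and $\|s^i\|>\eta/(1+\eta)$. Let $\mathcal A^j$ be the advantage of $h^\star$ conditional on $s_0=s^j$. It vanishes for $j>i$.

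For $j<i$, shrinking draws $(y',u)\sim\pi(y_0,s^{j+1})$. Since $s^j=s^{j+1}+\eta s^{j+1}$, Lemma 2.2 gives
$$\mathbb E\,Q(y',s^j,u)\le V(s^{j+1})+\eta S(s^{j+1})+C\eta^2.$$
Combining this with Lemma 2.4,
$$Z\mathcal A^j\ge V(s^j)-V(s^{j+1})+\eta S(s^j)-\eta S(s^{j+1})-C\eta^2.$$

For $j=i$, skipping has failure probability $Q(y_0,s^i,0)\le Q(y_0,0,0)+C\eta$. The origin is an equilibrium and $c(0,0)=0$, so $Q(y_0,0,0)=\gamma\,\mathbb EV(\omega)$. Hence
$$Z\mathcal A^i\ge V(s^i)-\gamma\,\mathbb EV(\omega)+\eta S(s^i)-C\eta.$$

These inequalities telescope. Using $|S(\zeta)|\le C$,
$$Z\sum_{j=0}^n\mathcal A^j\ge V(\zeta)-\gamma\,\mathbb EV(\omega)-C(n\eta^2+\eta).$$
Now average over $\zeta$. The left side becomes $Z(n+1)\mathcal A_\pi(h^\star)$. On the right, $\mathbb EV(\zeta)=(1-\gamma)J(\pi)+\gamma\,\mathbb EV(\omega)$. Since $n+1\le C\eta^{-1}\log(1/\eta)$, part a) follows.

For b), no edit can do better than the best input. Each edit therefore contributes at most $\mathrm{gap}(\pi)$, and $\mathcal A_\pi(h^\star)\le k\,\mathrm{gap}(\pi)$.

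For c), every edit used by $h^\star$ changes the input by at most $C\ell\eta$. For skip, this uses $\pi(0)=0$ and $\|s_0\|\le\eta$. Lemma 2.2 gives $\Gamma_t(e)\le C\ell\eta\|\nabla_uQ(s_t,u_t)\|+C\ell^2\eta^2$. Substitute this into a) and use $\mathbb E\sum_ta_t\le H$. ∎

## 3 Stabilizing Nonlinear Dynamical Systems

Advantages can be estimated from failure bits.

**Definition 3.1 (Gradient samples).** Draw a training start, a time $t$ with probability $(1-\gamma)\gamma^t$, a uniform edit $e$ and a fair coin. Run $\pi$ with no random stopping before time $t$. If the coin shows heads, apply $e$ at time $t$. If the episode fails at time $t$ or later, set $Y=-1$ for heads and $Y=1$ for tails. Otherwise set $Y=0$.

A sample takes at most $2H$ steps in expectation. Given $(t,e)$, the mean of $Yh_t(e)$ is $\frac12\gamma^{-t}\mathbb E[a_th_t(e)\Gamma_t(e)]$. Therefore every direction satisfies
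$$\mathcal A_\pi(h)=2kH\,\mathbb E[Yh_t(e)].\tag{3.1}$$

Read $h_t(e)$ as the probability of predicting the label $+1$, and charge no error when $Y=0$. Then $\mathbb E[Yh_t(e)]$ is a constant minus the classification error. One set of samples evaluates all directions.

From here on, polynomials may also depend on $1/\delta$. Choose an inverse polynomial $\eta$ that makes the error term in Theorem 1a) at most $\delta/24$, and set
$$\kappa=\frac{\delta}{72ZH(n+1)},\qquad\lambda=\frac{\kappa}{6k^2H^2}.$$

> **Policy Gradients with Rescaled Starts**
>
> **Initialize:** any policy $\pi$, for example $u\equiv0$.
>
> **Repeat:**
> 1. Estimate $J(\pi)$ to accuracy $\delta/12$ from fresh episodes. If the estimate is at most $\delta/4$, return $\pi$.
> 2. Draw gradient samples from $\pi$, and fit a direction $h$ that approximately maximizes $\mathbb E[Yh_t(e)]$.
> 3. Update $\pi\leftarrow\pi\oplus\lambda h$.

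Each iteration adds one layer to the policy, and each layer calls the one below it at most once per step. The returned controller does not use the simulator.

**Theorem 2 (Nonlinear systems).** *Let Assumptions 1 and 2 hold. In each case below, with probability at least $1-\delta$, the algorithm halts after polynomially many iterations and returns a policy that is stabilizing in the sense of Definition 1.1.*

*a) (Supervised learning.) The initial policy is memoryless, and Step 2 always returns a memoryless classifier whose excess error over the Bayes classifier, on the current sample distribution, is at most $\kappa/(2kH)$. The output is then a time-invariant randomized feedback on $(x,\rho)$.*

*b) (General classes.) The map $G$ lies in a known class $\mathcal G$ whose members satisfy both assumptions with the same constants. Let $\mathcal N$ be the size of a $\tau$-cover of $\mathcal G$ by its own members, in supremum norm on $\|z\|\le D$, for a suitable inverse polynomial $\tau$. Step 2 is empirical risk minimization over $\mathcal N$ directions. The total number of episodes is then at most a polynomial times $1+\log\mathcal N$.*

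*c) (Polynomial time.) The dynamics are $G=Ax+B(u+\Theta\varphi(x))$ with unknown $A,B,\Theta$. Here $\varphi$ is a known map into a Hilbert space with $\|\nabla\varphi\|_{\rm HS}\le1$. Some unknown $K$ satisfies $\|(A+BK)^t\|\le m_0\theta^t$ for all $t$, where $\|K\|,\|\Theta\|\le\beta$ and $m=(1+2\beta)m_0$. Step 2 then has a closed form. Starting from $u\equiv0$, the number of episodes and the expected running time are polynomial, counting each evaluation of $\langle\nabla\varphi(x),\nabla\varphi(x')\rangle_{\rm HS}$ as one operation.*

Part b) requires no eluder dimension, coverage, excitation or Bellman completeness condition, and no bound on the complexity of the gains. It is a statistical guarantee: the minimization may be computationally hard. Part c) allows infinite-dimensional features, such as those of a Gaussian kernel, with no dependence on their information gain.

*Proof.* Theorem 1a) gives
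$$J(\pi)>\delta/12\quad\Longrightarrow\quad\mathcal A_\pi(h^\star)\ge3\kappa.\tag{3.2}$$
Appendix B uses this to show that, in each case, Step 2 can meet the condition
$$J(\pi)>\delta/6\quad\Longrightarrow\quad\mathcal A_\pi(h)\ge\kappa,\tag{3.3}$$
except with any prescribed inverse polynomial probability. By Hoeffding's inequality and a union bound, we may assume that Steps 1 and 2 succeed in the first $2/(\lambda\kappa)+1$ iterations.

If an iteration does not halt, then $J(\pi)>\delta/6$. By Lemma 2.3 and (3.3), it decreases $F$ by at least $\lambda\kappa-3(\lambda kH)^2=\lambda\kappa/2$. Since $F\in[0,1]$, there are at most $2/(\lambda\kappa)$ such iterations. On halting, $J(\pi)\le\delta/3$, and Lemma 2.1 applies. ∎

The following lower bounds hold for all learners, including model-based ones.

**Proposition 3.1 (Impossibility results).** *For every $d\ge2$ there are three finite families $\mathcal G$, of dimension $d_x+d_u=d+1$, that satisfy Assumption 1 with $R=1$, $\bar w=0.01$, $L=O(1)$ and $1/\sigma=\mathrm{poly}(d)$. Each member has an $O(1)$-Lipschitz feedback $\pi$ with $\pi(0)=0$ and $G(x,\pi(x))\equiv0$. Draw $G$ uniformly from the family, and let $p_\star$ be the probability that the learned controller achieves $\|x_1\|<0.99$.*

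*a) The first family satisfies Assumption 2 with $m=O(1)$ and every $\alpha$, and $\log|\mathcal G|=O(d)$. If the learner observes $T$ transitions in undamped episodes started from $\mu$, then $p_\star\le(T+1)e^{-d/8}$.*

*b) The second family has a stable Jacobian at the origin, and $\log|\mathcal G|=O(d)$. After $T$ exact evaluations of $G$ at arbitrary points, $p_\star\le(T+1)e^{-d/8}$.*

*c) The third family satisfies Assumption 2 as in a), and $\log_2|\mathcal G|\ge e^{d/8}$. After $T$ exact evaluations, $p_\star\le\frac12+T/(2\log_2|\mathcal G|)$.*

Together with Theorem 2b), part a) shows that rescaling the starts can save exponentially many samples. Exact evaluations can simulate both resets and damping. So part b) shows that neither suffices if one assumes only that a good controller exists.

## 4 Discussion

For noisy systems, these results address two questions of Perdomo et al. [2021]. Damping can be replaced by rescaled starts and early termination. Policy search also adapts to large nonlinearities whenever deviations from trajectories can be corrected, and it then attains the stability constants of the linearizations.

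Our guarantee does not contain theirs. They treat noiseless systems and obtain a linear gain that works for all time, from every state in a small ball. We obtain a randomized nonlinear policy that works with high probability over a prescribed horizon. We need noise in every state direction, in deployment as well as in training, and our polynomials have large degree.

It remains open whether noise in the inputs alone suffices, and which other system classes admit an efficient Step 2.

## A Deferred Proofs and Analysis for the Landscape

### A.1 Smoothness: Proof of Lemma 2.2

The density of $\omega$ is the product of $p$ and a smooth bump of width $(1-\theta)\varepsilon$. Its first two directional derivatives therefore have $L^1$ norm at most $C$. The function $W(y,\cdot)$ integrates $V(y,\cdot)\in[0,1]$ against translates of this density, which proves the first claim.

The first two derivatives of $c$ are $O(1/\varepsilon)$ and $O(1/\varepsilon^2)$. When $\rho<\bar\rho+\varepsilon$, the factor $1-c$ vanishes unless $\|z\|<D-\varepsilon$. Thus $Q$ involves $G$ only strictly inside the ball of Assumption 1. The product and chain rules give the second claim. ∎

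### A.2 The directional derivative: Proof of Lemma 2.3

Draw in advance the number $T$ of steps allowed by random stopping, so that $\mathbb P(T>t)=\gamma^t$. Also draw the set $\mathcal P$ of pairs $(t,e)$ selected during these steps. Let $\Delta(T,\mathcal P)\in[-1,1]$ be the conditional failure probability of the edited policy minus that of $\pi$.

If the only selection is $(t,e)$, the episode follows $\pi$ before and after time $t$. Averaging over $T$, its effect is $-\mathbb E[a_th_t(e)\Gamma_t(e)]$. Each pair with $t<T$ is selected with probability $\lambda$, so
$$\mathbb E\sum_{(t,e)\in\mathcal P}\Delta(T,\{(t,e)\})=-\lambda\mathcal A_\pi(h).$$

The sum equals $\Delta(T,\mathcal P)$ when $|\mathcal P|\le1$. Otherwise the two differ by at most $|\mathcal P|+1\le\frac32|\mathcal P|(|\mathcal P|-1)$. Finally,
$$\mathbb E\big[|\mathcal P|(|\mathcal P|-1)\big]=(\lambda k)^2\,\mathbb E[T(T-1)]\le2(\lambda kH)^2.\qquad∎$$

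### A.3 Tracking: Proof of Lemma 2.4

Condition on $s_0=s$. Write $\bar s_t=\hat G(s_{t-1},u_{t-1})$ for the state before noise is added, and let $\nabla Q_t$ denote the gradient of $Q(y_{t+1},\cdot,\cdot)$ at $(s_t,u_t)$. Define
$$U(y,\bar s)=\mathbb E\,\nabla_sQ(y',\bar s+\omega,u),\qquad(y',u)\sim\pi(y,\bar s+\omega),$$
and $r_t=\nabla W(y_t,\bar s_t)-U(y_t,\bar s_t)$. The vector $r_t$ is the part of $\nabla W$ due to the policy's dependence on its observation. It exists even when the policy is discontinuous.

**Step 1: nudges measure $\nabla_uQ_t$ and $r_t$.** For an input nudge by $\Delta=\pm\eta b_l$, Lemma 2.2 gives
$$\Gamma_t(e)=-\langle\nabla_uQ_t,\Delta\rangle+O(C\eta^2).$$

For an observation nudge by $\Delta$ at time $t\ge1$, condition on everything before $\omega_t$ is drawn. This fixes $a_t,y_t,\bar s_t$ and $\chi_t$. The policy is called on $\tilde s=\bar s_t+\Delta+\omega_t$, while the true state is $\tilde s-\Delta$. Expanding $Q$ around $\tilde s$, the conditional mean of $\Gamma_t(e)$ is
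$$W(y_t,\bar s_t)-W(y_t,\bar s_t+\Delta)+\langle U(y_t,\bar s_t+\Delta),\Delta\rangle+O(C\eta^2).$$

All budgets in this computation are at most $\bar\rho+\eta$, so Lemma 2.2 applies. Translating the density of $\omega$ by $\Delta$ changes it by at most $C\eta$ in $L^1$. Hence $\|U(y_t,\bar s_t+\Delta)-U(y_t,\bar s_t)\|\le C\eta$, and the conditional mean equals $-\langle r_t,\Delta\rangle+O(C\eta^2)$.

Now sum with the weights of $h^\star$. The constant halves cancel to first order between opposite nudges. Since $\mathbb E\sum_ta_t\le H$,
$$ZN(s)=\eta\,\mathbb E\Big[\sum_{t\ge1}a_t\langle r_t,\chi_t\rangle-\sum_{t\ge0}a_t\langle\nabla_uQ_t,K_t\xi_t\rangle\Big]+O(C\eta^2).\tag{A.1}$$

**Step 2: the budget pays for the deviation.** Suppose that $a_t=1$ and $\|z_t\|\le D$. The function $\sqrt{\|z\|^2+\varepsilon^2}$ is 1-Lipschitz and $\psi'\ge0$. By Assumption 2 and (2.1),
$$\langle\nabla c(s_t,u_t),(\chi_t,K_t\xi_t)\rangle\le\frac{\psi'}{\varepsilon}\Big(\|(\xi_t,K_t\xi_t)\|-\theta^t\rho_0\Big)\le\frac{\psi'}{\varepsilon}\,\theta^t\big(m\|x_0\|-\rho_0\big)\le0.$$

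We also have
$$\nabla Q=(1-\gamma W)\nabla c+\gamma(1-c)\nabla\hat G^\top\nabla W,\qquad\chi_{t+1}=\nabla\hat G(s_t,u_t)(\chi_t,K_t\xi_t).$$
Since $1-\gamma W\ge0$, it follows that
$$\langle\nabla_sQ_t,\chi_t\rangle+\langle\nabla_uQ_t,K_t\xi_t\rangle\le\gamma(1-c(s_t,u_t))\,\langle\nabla W(y_{t+1},\bar s_{t+1}),\chi_{t+1}\rangle.\tag{A.2}$$
If $\|z_t\|>D$, then $c=Q=1$ nearby, and (A.2) holds with both sides read as zero.

**Step 3: telescoping in time.** Put $S_t=\mathbb E[a_t\langle\nabla_sQ_t,\chi_t\rangle]$. Since $\chi_0=s$, we have $S_0=S(s)$. Both $a_{t+1}$ and $\chi_{t+1}$ are determined before $\omega_{t+1}$ is drawn, so
$$\mathbb E\big[a_{t+1}\langle U(y_{t+1},\bar s_{t+1}),\chi_{t+1}\rangle\big]=S_{t+1}.$$

The factor $\gamma(1-c)$ in (A.2) is the probability of continuing. Multiplying (A.2) by $a_t$ and taking expectations therefore gives
$$S_t-S_{t+1}\le\mathbb E[a_{t+1}\langle r_{t+1},\chi_{t+1}\rangle]-\mathbb E[a_t\langle\nabla_uQ_t,K_t\xi_t\rangle].$$
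Every term has absolute value at most $C\gamma^t$. Summing over $t$ shows that the expectation in (A.1) is at least $S(s)$. ∎

## B Implementing the Gradient Step

We verify (3.3) in the three cases of Theorem 2. Assume that $J(\pi)>\delta/6$.

### B.1 Supervised learning

If $\pi$ is memoryless, then $\Gamma_t(e)$ is a function of $(s_t,e)$, or of $(s_t,u_t,e)$ for input nudges. The memoryless direction $\mathbf 1\{\Gamma_t(e)>0\}$ therefore maximizes $\mathcal A_\pi$ over all directions. By (3.2), its advantage is at least $3\kappa$.

By (3.1), excess error $\kappa/(2kH)$ loses at most $\kappa$ in advantage. This proves (3.3). The policy $\pi\oplus\lambda h$ is again memoryless, so the argument applies at every iteration.

### B.2 General classes

For each $G'$ in the cover, let $h^\star_{G'}$ be its direction from Section 2. Step 2 maximizes the empirical mean of $Yh_t(e)$ over these directions.

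Take $G'$ within $\tau$ of $G$. Transitions occur only from $\|z\|\le D$, where the two next-state laws are within $\tau/\sigma$ in total variation. Episodes or gradient samples of the two systems can thus be coupled to agree except with probability $2H\tau/\sigma$. Using primes for quantities under $G'$, and applying (3.1),
$$|J(\pi)-J'(\pi)|\le\frac{2H\tau}{\sigma},\qquad|\mathcal A_\pi(h)-\mathcal A'_\pi(h)|\le\frac{8kH^2\tau}{\sigma}.$$

Choose $\tau=\kappa\sigma/(8kH^2)$. Then $J'(\pi)>\delta/12$. Applying (3.2) to $G'$ gives $\mathcal A_\pi(h^\star_{G'})\ge2\kappa$.

By Hoeffding's inequality, $O(k^2H^2\kappa^{-2}\log(2\mathcal N/\delta'))$ samples estimate all $\mathcal N$ advantages within $\kappa/2$, with probability $1-\delta'$. The empirical maximizer then has advantage at least $\kappa$.

### B.3 Matched kernel nonlinearities

Take $K_t=K-\Theta\nabla\varphi(x_t)$ and $M_t=(A+BK)^t$. Then
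$$\xi_t=M_tx_0,\qquad K_t\xi_t=KM_tx_0-\Theta\nabla\varphi(x_t)M_tx_0,$$
so these gains satisfy Assumption 2.

Let $\iota_t$ be the $t$-th basis vector of $\ell^2$, and define the known feature
$$\Phi_t=\iota_t\otimes(1,\nabla\varphi(x_t))\otimes x_0,\qquad\|\Phi_t\|\le2\bar\rho.$$
Each coordinate of $(\xi_t,K_t\xi_t)$ has the form $\langle q_l,\Phi_t\rangle$. The block of $q_l$ at time $t$ has norm at most $m\sqrt{d_x}\,\theta^t$. Hence $\|q_l\|\le\Xi:=m\sqrt{d_x}/(1-\theta)$.

Take $Z=\max\{1,L\bar\rho,2\Xi\bar\rho\}$. Consider all directions obtained from $h^\star$ by replacing each $q_l$ by an arbitrary vector of norm at most $\Xi$. They take values in $[0,1]$, and their remaining entries are known to the learner. On this class,
$$\mathbb E[Yh_t(e)]=\text{const}+\frac1{2Z}\sum_l\langle q_l,g_l\rangle.$$
Here $g_l$ is the mean of an observable vector that equals $\pm Y\Phi_t$ or $0$, according to the sampled edit and start.

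Given empirical means $\hat g_l$ from $T$ samples, Step 2 sets $q_l=\Xi\hat g_l/\|\hat g_l\|$, or $q_l=0$ if $\hat g_l=0$. Relative to $h^\star$, this loses at most
$$\frac{2kH\,\Xi}{Z}\sum_l\|\hat g_l-g_l\|$$
in advantage. Since $\mathbb E\|\hat g_l-g_l\|\le2\bar\rho/\sqrt T$, this bound has mean at most $2k^2H/\sqrt T$. By Markov's inequality, a polynomial $T$ makes it at most $\kappa$ with the required probability. Then (3.2) gives (3.3).

Each fitted $q_l$ is a combination of sampled features. Fitting and evaluating every layer therefore takes polynomially many kernel evaluations. ∎

## C Impossibility Results: Proof of Proposition 3.1

Let $\mathcal V$ be a maximal set of unit vectors in $\mathbb R^d$ with pairwise distances at least $1$. A volume comparison gives $|\mathcal V|\le3^d$. The caps $\{x:\langle x,\vartheta\rangle\ge1/2\}$ with $\vartheta\in\mathcal V$ cover the sphere, and each has measure at most $e^{-d/8}$. So $|\mathcal V|\ge e^{d/8}$.

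Put $\phi(a)=\psi(16\|a\|^2)$. This function vanishes at $0$, equals $1$ for $\|a\|\ge1/4$, and has first and second derivatives of size $O(1)$. Let the noise have independent smooth bump coordinates, scaled so that $\|w\|\le0.01$.

**Proof of a).** Let $x\in\mathbb R$, $u\in\mathbb R^d$, $x_0=1$ and
$$G_\vartheta(x,u)=\phi(u-x\vartheta),\qquad\vartheta\in\mathcal V.$$
The feedback $u=x\vartheta$ makes $G_\vartheta$ vanish. Moreover, $\nabla G_\vartheta(z)(1,\vartheta)=0$ everywhere, so Assumption 2 holds with $K_t=\vartheta$ and $m=\sqrt2$.

Run the learner, and then the first step of its controller, against the map $G\equiv1$. All states lie in $[0.99,1.01]$. At each of these $T+1$ transitions, at most one $\vartheta$ satisfies $\|u-x\vartheta\|<1/4$. For every other $\vartheta$, the run with the same randomness under $G_\vartheta$ is identical and ends with $x_1\ge0.99$. Hence $p_\star\le(T+1)/|\mathcal V|$.

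**Proof of b).** Keep $x_0=1$. Let $f$ be smooth, with $f=0$ for $|x|\le1/2$ and $f=1$ for $|x|\ge3/4$, and set
$$G_\vartheta(x,u)=f(x)\,\phi(u-\vartheta).$$
The Jacobian at the origin is zero, and $u=\min\{2|x|,1\}\vartheta$ makes $G_\vartheta$ vanish. At any point, $G_\vartheta$ differs from $f$ for at most one $\vartheta$. Repeat the argument of a) with $f$ as the comparison map.

**Proof of c).** Let $x\in\mathbb R^d$, $u\in\mathbb R$, and let $\mu$ be uniform on $\mathcal V$. For signs $o\in\{\pm1\}^{\mathcal V}$, set
$$G_o(x,u)=(u-f_o(x))\,b_1,\qquad f_o(x)=\sum_{\vartheta\in\mathcal V}o_\vartheta\,(1-\phi(x-\vartheta)).$$
The summands have disjoint supports that avoid the origin. The feedback $u=f_o(x)$ makes $G_o$ vanish, and $K_t=\nabla f_o(x_t)$ gives Assumption 2 with $m=O(1)$.

Each evaluation reveals at most one sign. With probability at least $1-T/|\mathcal V|$, the sign at the test state is unrevealed and hence uniform. Any input then gives $\|G_o(x_0,u_0)\|\ge1$ with probability at least $1/2$. Since $\log_2|\mathcal G|=|\mathcal V|$, the bound follows. ∎
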